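\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}_n}
\newcommand{\Nu}{\boldsymbol{\nu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmrk}[thrm]{Remark}

\begin{document}

\title[A short proof of the risk bound for segmentation]{A Short Proof of the Risk Bound for Penalized Segmentation in Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the Hellinger risk bound of Cleynen and Lebarbier for penalized maximum-likelihood segmentation in a multiparameter exponential family. The Hessian of the log-likelihood is not random, so a supremum over a model can be bounded by an integral over that model. The expectation of this integral is at most a Gaussian integral, and Jensen's inequality finishes the proof. The argument needs no positivity of the sufficient statistics and gives the leading constant $1$. Finally, we compute the penalty for two usual distributions.
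\end{abstract}

\maketitle

\section{Introduction}

Penalizing the likelihood is a standard way to choose the number of segments in a change-point problem. Here the observations $Y_1,\dots,Y_n$ are independent, and $Y_t$ has density
\[
y\longmapsto \exp\left[\theta_t\cdot T(y)-A(\theta_t)\right],\qquad \theta_t\in\R^d,
\]
with respect to a fixed measure. The exponential family $\mathcal{G}$ formed by these densities is minimal, with sufficient statistic $T$ and log-partition function $A$. One fits a piecewise constant parameter on each candidate partition of $\{1,\dots,n\}$, and a penalty decides between the partitions.

Cleynen and Lebarbier \cite[Theorem 2.1]{CL} bounded the Hellinger risk of this procedure, following earlier work on histograms \cite{Castellan} and on count data \cite{CL14}. They split the centered contrast into three terms. The main one is bounded by a chi-square statistic, which they control through cumulant estimates, truncated moments of all orders and Bernstein's inequality. Related bounds are known for one-parameter generalized linear models \cite{AG}, for a different selection rule in one-parameter families \cite{Chen}, and, with additional logarithmic factors, for general dependent data \cite{ALR}.

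Another approach to penalized likelihood starts from the Hellinger affinity. For countable models it is due to Barron and Cover \cite{BC}, and Li \cite{Li} gave the short form that we use in Section \ref{proof}. Kolaczyk and Nowak \cite{KN} applied it to piecewise constant models with quantized values. Zhang \cite{Zhang} and Brinda and Klusowski \cite{BK} showed that giving up a fraction of the loss removes the logarithmic cost of quantization. The closest results to ours are Corollary II.7 and Lemma II.9 of \cite{BK}, which treat discretized exponential families. Continuous parameters have been handled through covers \cite{BHLL,CB} and through general bounds on maxima of random fields. In particular, Proposition \ref{sup} below is an inequality of the same type as Theorem 2.8 of Spokoiny \cite{Spokoiny}.

Our goal is to prove the theorem of \cite{CL} by this second approach, for the same estimator and with no discretization. The observation that makes this easy is that the data enter the log-likelihood only through a term linear in the parameter. Averaging over a small centered cube leaves this term unchanged, so it has a deterministic cost, proportional to the dimension. Such averaging is familiar from Bayesian regret bounds \cite{KakadeNg} and PAC-Bayesian inequalities \cite{Catoni}. Our contribution is to combine these known devices so that one inequality replaces both the three-term decomposition and the chi-square analysis.

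We use none of the results above as an ingredient. We only need the following textbook facts \cite{Brown}, where $\Theta$ denotes the interior of the natural parameter space:
\begin{itemize}
\item $\Theta$ is convex and $A$ is smooth on $\Theta$;
\item $\nabla A$ and $\nabla^2A$ are the mean and the covariance matrix of $T$;
\item $\nabla^2A$ is positive definite, and $\nabla A$ is a diffeomorphism from $\Theta$ onto an open set, which is convex if the family is regular or, more generally, steep.
\end{itemize}

In Section \ref{proc} we describe the estimator and state the result. Section \ref{exp} contains two exponential bounds, from which the result is deduced in Section \ref{proof}. Section \ref{classic} gives two examples. The statement in \cite{CL} leaves the penalty constant unspecified; Appendix \ref{app}, which the proof does not use, also recovers the particular value computed there.

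\section{Model Selection Procedure}\label{proc}

\subsection{The penalized estimator}

We identify a sequence of $n$ distributions of $\mathcal{G}$ with its vector of parameters $u=(u_1,\dots,u_n)\in\Theta^n$. The true distribution is $s=(\theta_1,\dots,\theta_n)$, and $\|\cdot\|$ is the Euclidean norm of $(\R^d)^n$. We put $T_t=T(Y_t)$ and $E_t=\nabla A(\theta_t)$, and write $\bar T_J$ and $\bar E_J$ for their averages over a segment $J$. The contrast, the Kullback-Leibler divergence and the squared Hellinger distance are
\begin{gather*}
\gamma(u)=\sum_{t=1}^n\left[A(u_t)-u_t\cdot T_t\right],\qquad K(s,u)=\E[\gamma(u)-\gamma(s)],\\
h^2(s,u)=\sum_{t=1}^n\left(1-\int\sqrt{p_{\theta_t}\,p_{u_t}}\right),
\end{gather*}
where $p_\theta$ is the density with parameter $\theta$.

As in \cite{CL}, the $\theta_t$ belong to a compact set $\Nu\subset\Theta$, and averages of means are again means, that is, $\conv\nabla A(\Nu)\subset\nabla A(\Theta)$. This inclusion is implicit in \cite{CL}, where $(\nabla A)^{-1}$ is applied to such averages. It is automatic for regular or steep families, and whenever $d=1$.

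For a partition $m$ with $|m|$ segments, let $V_m\subset(\R^d)^n$ be the linear space of sequences that are constant on each segment. Its dimension is $d|m|$. The minimizers of $\gamma$ and of $K(s,\cdot)$ on $V_m\cap\Theta^n$ are
\[
\hat s_m(t)=(\nabla A)^{-1}(\bar T_J)\quad\text{and}\quad \bar s_m(t)=(\nabla A)^{-1}(\bar E_J),\qquad t\in J\in m .
\]
Given a collection $\M$ of partitions and a penalty, the estimator is $\hat s_{\hat m}$, where
\[
\hat m\in\arg\min_{m\in\M}\left\{\gamma(\hat s_m)+\pen(m)\right\}.
\]
It may happen that some $\bar T_J$ falls outside $\nabla A(\Theta)$, as for a segment of zero Poisson counts. The estimator may then be defined in any measurable way, since in that case we only use $h^2\le n$.

\subsection{Main result}

We first fix some constants. By compactness there is $\delta>0$ such that the convex compact set
\[
\mathcal{C}=\conv\nabla A(\Nu)+[-\delta,\delta]^d
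\]
lies in $\nabla A(\Theta)$. Then $N=\conv\,(\nabla A)^{-1}(\mathcal{C})$ is a convex compact subset of $\Theta$ containing $\Nu$. We choose $\eta>0$ such that $N_\eta=N+[-\eta,\eta]^d\subset\Theta$, and $0<a\le b$ such that
\[
aI\preceq\nabla^2A\preceq bI\quad\text{on }N_\eta .
\]
Finally we set
\[
\beta=\frac{b\eta^2}{8}+\log\frac{4\pi}{a\eta^2},\qquad c=\frac{\delta}{2}\min\left\{\eta,\frac{\delta}{b}\right\}.
\]
These constants depend only on $\mathcal{G}$ and $\Nu$.

\begin{thrm}\label{theo}
Suppose that $\theta_t\in\Nu$ for all $t$. Let $m_f$ be a partition whose segments have length at least $\Gamma(\log n)^2$, with $\Gamma>0$, and let $\M$ be a collection of partitions whose segments are unions of segments of $m_f$. Let $(L_m)_{m\in\M}$ be positive weights and $\Sigma=\sum_{m\in\M}e^{-L_m|m|}$. If
\begin{equation}\label{pen}
\pen(m)\ge\beta d|m|+2L_m|m|\qquad\text{for all }m\in\M,
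\end{equation}
then
\begin{equation}\label{risk}
\E\left[h^2(s,\hat s_{\hat m})\right]\le\inf_{m\in\M}\left\{K(s,\bar s_m)+\pen(m)\right\}+2\log\Sigma+2d\,e^{1/(c\Gamma)} .
\end{equation}
\end{thrm}

The main theorem of \cite{CL} follows in its original form.

\begin{crllr}[{\cite[Theorem 2.1]{CL}}]\label{cor}
In the setting of Theorem \ref{theo}, let $\varepsilon>0$ and take any $\beta_\varepsilon\ge\max\{1,\beta,1/c\}$. If
\[
\pen(m)\ge\beta_\varepsilon d|m|\left(1+4\sqrt{L_m}\right)^2\qquad\text{for all }m\in\M,
\]
then
\[
\E\left[h^2(s,\hat s_{\hat m})\right]\le C_{\beta_\varepsilon}\inf_{m\in\M}\left\{K(s,\bar s_m)+\pen(m)\right\}+C(d,\Gamma,\beta_\varepsilon,\Sigma),
\]
with $C_{\beta_\varepsilon}=1$ and $C(d,\Gamma,\beta_\varepsilon,\Sigma)=2\log\Sigma+2d\,e^{\beta_\varepsilon/\Gamma}$.
\end{crllr}

\begin{rmrk}
The statement in \cite{CL} also assumes that the means $E^i_t$ are positive, and involves bounds on the variances and cumulants of the $T_t^i$. None of this is needed here. The parameter $\varepsilon$ plays no role either, and is kept only to match that statement.
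\end{rmrk}

There are at most $(en/k)^k$ partitions into $k$ segments, so the usual weights $L_m=1.1+\log(n/|m|)$ give $\Sigma\le\sum_{k\ge1}e^{-k/10}<10$. Theorem \ref{theo} then applies to
\[
\pen(m)=|m|\left(\beta d+2.2+2\log\frac{n}{|m|}\right).
\]
The coefficient of the logarithm depends neither on the family nor on $d$.

\section{Exponential bounds}\label{exp}

We need two bounds. The first keeps the estimators in the compact set $N^n$, and the second controls the likelihood on this set.

\subsection{Control of $\bar T_J$}

Let
\[
\Omega=\left\{\bar T_J\in\mathcal{C}\text{ for all }J\in m_f\right\}.
\]
Since $\mathcal{C}$ is convex, on $\Omega$ it contains $\bar T_J$ for every union $J$ of segments of $m_f$. It always contains $\bar E_J$. Hence, for all $m\in\M$,
\begin{equation}\label{inN}
\bar s_m\in V_m\cap N^n,\qquad\text{and on $\Omega$,}\qquad \hat s_m\in V_m\cap N^n .
\end{equation}

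\begin{lmm}\label{chernoff}
We have $n\,\Prob(\Omega^c)\le 2d\,e^{1/(c\Gamma)}$.
\end{lmm}

\begin{proof}
Let $z=\min\{\eta,\delta/b\}$ and let $e_i$ be the $i$th basis vector of $\R^d$. By Taylor's formula,
\[
\log\E\, e^{\pm z(T_t^i-E_t^i)}=A(\theta_t\pm ze_i)-A(\theta_t)\mp z\,\partial_iA(\theta_t)\le\frac{bz^2}{2}\le\frac{z\delta}{2}.
\]
Independence and Markov's inequality give
\[
\Prob\left(|\bar T^i_J-\bar E^i_J|>\delta\right)\le2e^{-|J|z\delta/2}=2e^{-c|J|}.
\]
Summing over $i$ and over the at most $n$ segments of $m_f$, we get
\[
n\,\Prob(\Omega^c)\le2d\,e^{2\log n-c\Gamma(\log n)^2}\le 2d\,e^{1/(c\Gamma)}.\qedhere
\]
\end{proof}

\subsection{Exponential bound for the likelihood on a model}

For $u\in\Theta^n$, the Bhattacharyya divergence between $s$ and $u$ is
\[
B(u)=-\sum_{t=1}^n\log\int\sqrt{p_{\theta_t}\,p_{u_t}}
=\sum_{t=1}^n\left[\frac{A(\theta_t)+A(u_t)}{2}-A\Big(\frac{\theta_t+u_t}{2}\Big)\right].
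\]
From $1-x\le-\log x$ and from independence,
\begin{equation}\label{affinity}
h^2(s,u)\le B(u),\qquad \E\, e^{[\gamma(s)-\gamma(u)]/2}=e^{-B(u)}.
\end{equation}
Moreover $B(u)\ge\frac a8\|u-s\|^2$ on $N_\eta^n$, because $\theta\mapsto A(\theta)-\frac a2|\theta|^2$ is convex on $N_\eta$. The process
\[
Z(u)=\gamma(s)-\gamma(u)+B(u)
\]
therefore satisfies
\begin{equation}\label{pointwise}
\E\, e^{Z(u)/2}=e^{-B(u)/2}\le e^{-a\|u-s\|^2/16},\qquad u\in N_\eta^n .
\end{equation}
The next proposition turns this pointwise bound into a uniform one.

\begin{prpstn}\label{sup}
For any partition $m$, the variable $Z_m=\sup_{u\in V_m\cap N^n}Z(u)$ satisfies
\[
\E\, e^{Z_m/2}\le e^{\beta d|m|/2}.
\]
\end{prpstn}

\begin{proof}
Put $D=d|m|$. If $w_J$ denotes the value of $w\in V_m$ on $J$, the numbers $\sqrt{|J|}\,w_J^i$ are orthonormal coordinates on $V_m$. Let $Q$ be the cube $[-\eta,\eta]^D$ in these coordinates, and let $u\in V_m\cap N^n$. Since $|J|\ge1$, we have $u+Q\subset V_m\cap N_\eta^n$.

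Up to a random affine function of $u$, $Z(u)$ equals
\[
-\sum_{t=1}^n\left[\frac12A(u_t)+A\Big(\frac{\theta_t+u_t}{2}\Big)\right].
\]
Whatever the data, its Hessian on $N_\eta^n$ is thus at least $-\frac{3b}{4}I$, so that
\[
Z(u+w)\ge Z(u)+\nabla Z(u)\cdot w-\frac{3b}{8}\|w\|^2,\qquad w\in Q .
\]
We average over $Q$. The linear term vanishes and $\|w\|^2$ has mean $D\eta^2/3$, hence
\[
Z(u)\le\frac{b\eta^2D}{8}+\frac1{(2\eta)^D}\int_QZ(u+w)\,dw .
\]
By Jensen's inequality, and after enlarging the domain of integration,
\[
e^{Z(u)/2}\le\frac{e^{b\eta^2D/16}}{(2\eta)^D}\int_{V_m\cap N_\eta^n}e^{Z(v)/2}\,dv .
\]
The right-hand side does not depend on $u$, so it also bounds $e^{Z_m/2}$. We take expectations, using Tonelli's theorem and \eqref{pointwise}:
\[
\E\, e^{Z_m/2}\le\frac{e^{b\eta^2D/16}}{(2\eta)^D}\int_{V_m}e^{-a\|v-s\|^2/16}\,dv
\le\frac{e^{b\eta^2D/16}}{(2\eta)^D}\left(\frac{16\pi}{a}\right)^{D/2}=e^{\beta D/2}.
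\]
In the second inequality we replaced $s$ by its orthogonal projection on $V_m$, which can only decrease $\|v-s\|$.
\end{proof}

\section{Proof of the main results}\label{proof}

\subsection{Proof of Theorem \ref{theo}}

Let
\[
U=\sum_{m'\in\M}e^{[Z_{m'}-\pen(m')]/2}.
\]
Proposition \ref{sup} and \eqref{pen} give $\E U\le\Sigma$. Each term of the sum is at most $U$, so for all $m'\in\M$ and all $u\in V_{m'}\cap N^n$,
\begin{equation}\label{uniform}
0\le h^2(s,u)\le B(u)\le\gamma(u)+\pen(m')-\gamma(s)+2\log U .
\end{equation}
Fix $m\in\M$. We claim that
\begin{equation}\label{final}
h^2(s,\hat s_{\hat m})\one_\Omega\le\gamma(\bar s_m)+\pen(m)-\gamma(s)+2\log U .
\end{equation}
On $\Omega$, \eqref{inN} allows us to apply \eqref{uniform} to $(m',u)=(\hat m,\hat s_{\hat m})$, and by definition
\[
\gamma(\hat s_{\hat m})+\pen(\hat m)\le\gamma(\hat s_m)+\pen(m)\le\gamma(\bar s_m)+\pen(m).
\]
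Outside $\Omega$, the claim is \eqref{uniform} for $(m',u)=(m,\bar s_m)$.

We now take expectations in \eqref{final}. Jensen's inequality gives $\E\log U\le\log\Sigma$, and $h^2\le n$ on $\Omega^c$. Therefore
\[
\E\left[h^2(s,\hat s_{\hat m})\right]\le K(s,\bar s_m)+\pen(m)+2\log\Sigma+n\,\Prob(\Omega^c).
\]
Lemma \ref{chernoff} and a minimization over $m$ yield \eqref{risk}. \qed

\subsection{Proof of Corollary \ref{cor}}

Since $(1+4\sqrt{L_m})^2\ge1+2L_m$ and $\beta_\varepsilon\ge\max\{1,\beta\}$, the penalty satisfies \eqref{pen}. It remains to use $1/c\le\beta_\varepsilon$ in \eqref{risk}. \qed

\section{Constants for two classic laws}\label{classic}

\begin{itemize}
\item \emph{Gaussian distribution with unit variance.} Here $A(\theta)=\theta^2/2$ and $a=b=1$. The choice $\eta=\sqrt8$ gives $\beta=1+\log(\pi/2)<1.46$, whatever the size and sign of the means.

\item \emph{Exponential distribution with means in $[\mu_-,\mu_+]$.} Here $A(\theta)=-\log(-\theta)$ and $A''(\theta)=\theta^{-2}$. For $\delta=\mu_-/2$ and $\eta=1/(3\mu_+)$ we have $N_\eta\subset[-3/\mu_-,-1/(3\mu_+)]$. We can take $a=\mu_-^2/9$ and $b=9\mu_+^2$, so that
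\[
\beta=\frac18+\log(324\pi)+2\log\frac{\mu_+}{\mu_-}<7.1+2\log\frac{\mu_+}{\mu_-}.
\]
By comparison, the penalty constant computed in \cite{CL} grows like $(\mu_+/\mu_-)^2$.
\end{itemize}

\section{Conclusion}

The risk bound of \cite{CL} follows from two-sided bounds on the curvature of the log-partition function. The upper bound turns a supremum into an integral, and the lower bound makes this integral Gaussian.

The minimal partition $m_f$ serves only to keep the estimators in a compact set. The proof of Lemma \ref{chernoff} shows that segments of length $(2/c)\log n$ suffice, and the last term of \eqref{risk} then becomes $2d$. If the likelihood is maximized over $V_m\cap N^n$ instead, this term and the condition on the lengths both disappear.

\appendix

\section{The penalty constant of Cleynen and Lebarbier}\label{app}

The value of $\beta_\varepsilon$ that arises in the proof in \cite{CL} is in general not comparable with ours. We show here that it too can be obtained from a Gaussian integral. We keep the decomposition through $\bar s_m$ used in \cite{Castellan,CL}, and replace the moment estimates by the classical Gaussian linearization of a square (see for instance \cite{HKZ}).

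We adopt the hypotheses and notation of \cite{CL}. Thus $0<E^{min}\le E_t^i\le E^{max}$. For $k\ge2$, the $k$th cumulant of $T^i_t$ is at most $\frac12k!\,\kappa^{k-1}E^{max}$ in absolute value, and the cumulant series converges for $|z|<1/\kappa$. For $J\in m\in\M$, the boxes $\prod_i[(1-\varepsilon)\bar E^i_J,(1+\varepsilon)\bar E^i_J]$ lie in $\nabla A(\Theta)$, and $\nabla^2A\succeq m_\varepsilon I$ on their preimages, with $m_\varepsilon>0$. We set
\[
\beta_\varepsilon=\frac{\kappa E^{max}(1+\varepsilon)^3}{2m_\varepsilon},\qquad v=(1+\varepsilon)\kappa E^{max},\qquad c'=\frac{(\varepsilon E^{min})^2}{2v}.
\]

\begin{prpstn}
If $\pen(m)\ge\beta_\varepsilon d|m|(1+3\sqrt{L_m}+2L_m)+2L_m|m|$ for all $m\in\M$, then
\begin{multline*}
\E\left[h^2(s,\hat s_{\hat m})\right]\le\frac{1+\varepsilon}{2\varepsilon}\inf_{m\in\M}\left\{K(s,\bar s_m)+\pen(m)\right\}\\
+\frac{1+\varepsilon}{2\varepsilon}\Big(1+2\Sigma+\frac{2d\beta_\varepsilon\Sigma}{\varepsilon}\Big)+2d\,e^{1/(c'\Gamma)}.
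\end{multline*}
\end{prpstn}

The penalty $\beta_\varepsilon d|m|(1+4\sqrt{L_m})^2$ meets this condition as soon as $\beta_\varepsilon\ge1/7$. A lower bound of this kind is also used tacitly in \cite{CL}, to absorb a term $2dL_m|m|$. It holds whenever $m_\varepsilon$ is at most the variance of some $T^i_t$, for then $\beta_\varepsilon\ge1/2$.

\begin{proof}
Summing the cumulant series gives $\log\E e^{z(T^i_t-E^i_t)}\le vz^2/2$ for $|z|\le r$, where $r=\varepsilon E^{max}/v$. Let $\Omega'$ be the event that $|\bar T^i_J-\bar E^i_J|\le\varepsilon E^{min}$ for all $i$ and all $J\in m_f$. As in Lemma \ref{chernoff}, now with $z=\varepsilon E^{min}/v$, we get $n\Prob(\Omega'^c)\le2de^{1/(c'\Gamma)}$.

For $J\in m\in\M$, let $X=X^i_J=(\bar T^i_J-\bar E^i_J)\sqrt{|J|/v}$ and $R=r\sqrt{v|J|}$. Then $|X|\le R$ on $\Omega'$, and $\E e^{zX}\le e^{z^2/2}$ for $|z|\le R$. For $|z|>R$,
\[
\E\left[e^{zX}\one_{|X|\le R}\right]\le e^{(|z|-R)R}\,e^{R^2/2}\le e^{z^2/2}.
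\]
Integrating in $z$ against $\mathcal{N}(0,\lambda)$, with $0<\lambda<1$, gives $\E[e^{\lambda X^2/2}\one_{|X|\le R}]\le(1-\lambda)^{-1/2}$.

Put $G^i_m=\frac12\sum_{J\in m}(X^i_J)^2$, $\tau=\varepsilon+\sqrt{L_m}$ and $\lambda=\tau/(1+\tau)$. By independence of the segments, $\E[e^{\lambda G^i_m}\one_{\Omega'}]\le e^{\tau|m|/2}$. Since $x_+\le e^{\lambda x}/\lambda$,
\begin{equation}\label{G}
\E\left[(G^i_m-x_m)_+\one_{\Omega'}\right]\le\frac{1+\varepsilon}{\varepsilon}e^{-L_m|m|},
\end{equation}
where $x_m=|m|(\tau/2+L_m)/\lambda\le\frac{1+\varepsilon}{2}|m|(1+3\sqrt{L_m}+2L_m)$.

On $\Omega'$, let $\Delta_m=\gamma(\bar s_m)-\gamma(\hat s_m)$. If $A^*$ is the Legendre transform of $A$, then
\[
\Delta_m=K(\hat s_m,\bar s_m)=\sum_{J\in m}|J|\left[A^*(\bar T_J)-A^*(\bar E_J)-\nabla A^*(\bar E_J)\cdot(\bar T_J-\bar E_J)\right].
\]
As $\nabla^2A^*\preceq m_\varepsilon^{-1}I$ on the boxes, Taylor's formula gives
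\begin{equation}\label{Delta}
(1+\varepsilon)\Delta_m\le\frac{2\beta_\varepsilon}{1+\varepsilon}\sum_{i=1}^dG^i_m .
\end{equation}
Next, $W_m=\gamma(s)-\gamma(\bar s_m)+2h^2(s,\bar s_m)$ satisfies $\E e^{W_m/2}\le1$ by \eqref{affinity}, so $\E(W_m-2L_m|m|)_+\le2e^{-L_m|m|}$. Together with \eqref{G} and \eqref{Delta}, this shows that
\[
S=\one_{\Omega'}\sum_{m\in\M}\big(W_m+(1+\varepsilon)\Delta_m-\pen(m)\big)_+
\]
has expectation at most $2\Sigma+2d\beta_\varepsilon\Sigma/\varepsilon$.

Finally, by the triangle inequality for $h$ and the inequality $2h^2\le K$, on $\Omega'$ we have, for any $m\in\M$,
\begin{align*}
\frac{2\varepsilon}{1+\varepsilon}h^2(s,\hat s_{\hat m})&\le2h^2(s,\bar s_{\hat m})+\varepsilon\Delta_{\hat m}\\
&=\gamma(\hat s_{\hat m})-\gamma(s)+W_{\hat m}+(1+\varepsilon)\Delta_{\hat m}\\
&\le\gamma(\bar s_m)-\gamma(s)+\pen(m)+S .
\end{align*}
Since $\E e^{\gamma(s)-\gamma(\bar s_m)}=1$, we have $\E[(\gamma(\bar s_m)-\gamma(s))\one_{\Omega'}]\le K(s,\bar s_m)+1$. We conclude by taking expectations on $\Omega'$ and using $h^2\le n$ outside $\Omega'$.
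\end{proof}

\end{document}
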